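\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\newcommand{\LC}{\mathfrak{C}}
\newcommand{\SC}{\overline{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\step}[1]{\medskip\noindent\textsc{step #1.}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\bfseries The L\'evy Copula at Zero and Low Frequency Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a $d$-dimensional L\'evy process with L\'evy copula $\LC$. The dependence between its largest jumps is described by $\Lambda_0(u)=\lim_{p\downarrow0}\LC(pu)/p$. The ranks of its increments estimate a different object, the tail copula $\Lambda_t$ of $X_t$. The two are known to agree under regular variation. We compare them assuming only that the marginal tail integrals are continuous and not zero, and we prove
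$$\Lambda_t\le\Lambda_0,\quad t>0,$$
for all such margins and every Brownian part. If $0<\Lambda_0(1,\ldots,1)<1$, then
$$\Lambda_t=\Lambda_0\quad\iff\quad\text{all margins are subexponential},$$
and a single margin with gamma, exponential, Gaussian or bounded jumps forces $\Lambda_t=0$ for every $t>0$. This determines exactly when the ranks of low frequency increments estimate the tail dependence of the jumps consistently.

For a compound Poisson process with given intensity and jump copula, we find the exact range of the tail dependence coefficient of $X_t$ as the margins vary.
\end{abstract}

\noindent{\bf Keywords:} L\'evy copula, tail copula, jump tail dependence, subexponential distributions, low frequency data

\smallskip
\noindent{\bf MSC 2020 Classification:} 60G51, 60G70, 62H05, 62G32

\section{Introduction}
This paper is concerned with the dependence between the largest jumps of a L\'evy process, and with the trace that it leaves in \emph{low frequency} data. Let $X_t=(X_{t,1},\ldots,X_{t,d})$, $d\ge2$, be a L\'evy process with triplet $(\Sigma,\nu,\alpha)$, observed at the times $1,\ldots,n$. From such data, Palmes \cite{Pal1} estimates the L\'evy copula $\LC$ of $\nu$, uniformly on compact sets that stay away from zero. Small arguments of $\LC$ correspond to large jumps, so the excluded corner is the part of $\LC$ which tells whether extreme jumps occur together.

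For this part there is an obvious shortcut: treat the largest increments as if they were the largest jumps, and use their ranks. We ask when the shortcut is right, and in which direction it errs when it is wrong.

\subsection{The two tail copulas}
Define the tail integrals
$$U(x)=\nu(\{z:z_k>x_k\text{ for all }k\}),\qquad U_k(x_k)=\nu(\{z:z_k>x_k\}),\qquad x\in(0,\infty)^d.$$
The L\'evy copula $\LC$ of Kallsen and Tankov \cite{KalTan} and the survival copula $\SC_t$ of $X_t$ satisfy
\begin{align}
U(x)&=\LC\big(U_1(x_1),\ldots,U_d(x_d)\big),\label{sklar1}\\
P(X_{t,k}>x_k\text{ for all }k)&=\SC_t\big(P(X_{t,1}>x_1),\ldots,P(X_{t,d}>x_d)\big).\label{sklar2}
\end{align}
Whenever the limits exist, we call
$$\Lambda_0(u)=\lim_{p\downarrow0}\frac{\LC(pu)}{p},\qquad \Lambda_t(u)=\lim_{p\downarrow0}\frac{\SC_t(pu)}{p},\qquad u\in[0,\infty)^d,$$
the \emph{tail copula of the jumps} and the \emph{tail copula of the increments}. Their values $\lambda_0$ and $\lambda_t$ at $\one=(1,\ldots,1)$ are the tail dependence coefficients. Only the upper orthant is considered, since the others are obtained by changing signs. The function $\Lambda_0$ does not depend on the margins $U_k$. In contrast, $\SC_t$ does: Palmes \cite{Pal2} shows that even for a compound Poisson process it is not determined by the intensity and the copula of the jumps. Our aim is to find the relations between $\Lambda_0$ and $\Lambda_t$ that hold in spite of this.

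The closest references are Grothe \cite{Gro}, who studies $\lambda_0$ and its estimation under the name jump tail dependence, and Eder and Kl\"uppelberg \cite{EdeKlu}, who transfer such coefficients from $\nu$ to $X_t$ under regular variation. This transfer rests on the tail equivalence of Hult and Lindskog \cite{HulLin}, which Das and Fasen-Hartmann \cite{DasFas} have extended to subcones. Multivariate classes beyond regular variation are treated by Cline and Resnick \cite{CliRes} and by Samorodnitsky and Sun \cite{SamSun}. These results on tails start from a regularity condition and derive the asymptotics from it. To our knowledge, neither an inequality for arbitrary margins nor a necessary condition for $\Lambda_t=\Lambda_0$ has been given.

Our characterization is a copula counterpart of the theorem of Embrechts, Goldie and Veraverbeke \cite{EGV}, by which an infinitely divisible law on $[0,\infty)$ is tail equivalent to its L\'evy measure exactly in the subexponential case. It does not follow from that theorem, because the equation $\Lambda_t=\Lambda_0$ does not compare any marginal tails. The device of integrating out one summand at a time is borrowed from the tensorization of maximal correlation, cf.\ Witsenhausen \cite{Wit}.

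\subsection{Organization of this paper}
\emph{Section \ref{preSec}} is one dimensional. It describes the jumps of an arbitrary L\'evy process conditioned on a large value. That value may come from one jump, from a few or from very many, and the answer may change with the threshold. Lemma \ref{bandLem} extracts a property which all these cases share.

\emph{Section \ref{mainSec}} contains the main results. Theorem \ref{ineqTh} gives
$$\limsup_{p\downarrow0}\frac{\SC_t(pu)}{p}\le\Lambda_0(u),\qquad t>0,$$
without any condition on moments, on the decay of the margins or on $\Sigma$. Now let $0<\lambda_0<1$. Theorem \ref{zeroTh} shows that $\Lambda_t=0$ as soon as, in one coordinate, two jumps reach a high level much more easily than a single one. Theorem \ref{eqTh} states that $\Lambda_t=\Lambda_0$ holds if and only if every $U_k$ is subexponential. Between these cases lie the convolution equivalent margins, for which Proposition \ref{convProp} gives a formula. That proposition, which contains the sufficiency part of Theorem \ref{eqTh}, uses a standard single jump argument and is close to \cite{CliRes}; a formula of the same shape for models with a common factor is found in Engelke, Opitz and Wadsworth \cite{EOW}. The section ends with the consequences for estimation.

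In \emph{Section \ref{cppSec}} we turn to compound Poisson processes. For a fixed intensity and jump copula with $0<\lambda_0<1$, the possible values of $\lambda_t$ fill the interval $[0,\lambda_0]$. We also show that $\lambda_t$ can fail to exist although $\Lambda_0$ exists.

\subsection{Notations}
\begin{tabular}{ll}
$|v|$ & $|v_1|+\cdots+|v_d|$\\
$(m)_r$ & the falling factorial $m(m-1)\cdots(m-r+1)$\\
$\ind_A$, $E[f;A]$ & the indicator of $A$ and the expectation of $f\ind_A$\\
$\overline F$, $F^{*2}$ & the tail and the convolution square of a distribution $F$\\
$g=o(h)$ & for every $\epsilon>0$ we have $g(x)\le\epsilon h(x)$ for all large $x$
\end{tabular}

\medskip\noindent
Increasing means nondecreasing, and $0/0=0$.

\section{Some one dimensional preparations}\label{preSec}
In this section, $Z$ is the value at time one of a real L\'evy process with L\'evy measure $\pi$. For $a>0$, set $V(a)=\pi((a,\infty))$ and let $J(a)$ be the number of jumps larger than $a$ up to time one. If $V(a)>0$, we have the decomposition
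$$Z=Y_a+\zeta_1+\cdots+\zeta_{J(a)},$$
where $Y_a,J(a),\zeta_1,\zeta_2,\ldots$ are independent, $J(a)$ is Poisson with mean $V(a)$, and the $\zeta_i$ have the tail $\overline F_a(x)=V(x\vee a)/V(a)$. Hence
\begin{equation}\label{mixEq}
P(Z>x)=\sum_{i\ge0}P(J(a)=i)\,T_i(x),\qquad T_i(x)=P(Y_a+\zeta_1+\cdots+\zeta_i>x),
\end{equation}
and this is positive for every $x$. We begin with a one-sided version of a classical estimate, cf.\ Sato \cite[Theorem 26.1]{Sat}.

\begin{lem}\label{smallLem}
If $V(a)>0$, then $P(Y_a>x-c)=o(P(Z>x))$ for every $c\in\R$. In particular, $P(J(a)=0\mid Z>x)\to0$ as $x\to\infty$.
\end{lem}
\begin{proof}
Choose $a<a'<b$ with $V(b)>0$. The L\'evy measure of $Y_a$ vanishes on $(a,\infty)$, so the L\'evy--Khintchine formula gives $\log Ee^{\theta Y_a}\le C(1+\theta^2)e^{\theta a}$ for $\theta\ge0$. Markov's inequality with $\theta=(\log x)/a'$ yields
$$\log P(Y_a>x-c)\le-(1+o(1))\frac{x\log x}{a'}.$$
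On the other hand, $Z\ge Y_a+bJ(b)$. If $P(Y_a>-K)\ge\frac12$, then
$$\log P(Z>x)\ge\log\Big(\tfrac12P\big(J(b)=\lceil(x+K)/b\rceil\big)\Big)=-(1+o(1))\frac{x\log x}{b}.\qedhere$$
\end{proof}

The next lemma says that if a large value uses many jumps, then almost all of them are large. The reason is that $r+1$ moderate jumps can be exchanged for $r$ larger ones.

\begin{lem}\label{exchLem}
Let $0<a<b$, $V(b)>0$ and $\epsilon>0$. Then
$$\lim_{R\to\infty}\ \sup_{x\in\R}\,P\big(J(a)>R,\ J(a)-J(b)>\epsilon J(a)\ \big|\ Z>x\big)=0.$$
\end{lem}
\begin{proof}
Choose $c>b$ with $V(c)>0$ and $r\in\N$ with $rc\ge(r+1)b$. Set $D=J(a)-J(b)$ and
$$I(s)=E\big[(J(b)+r)^{-r};\,Z+s>x\big],$$
which is increasing in $s$. We apply the multivariate Mecke equation \cite[Theorem 4.4]{LasPen} twice to the Poisson process of the jumps larger than $a$:
\begin{align*}
E\Big[\frac{(D)_{r+1}}{(J(b)+r)^r};\,Z>x\Big]&=\int_{(a,b]^{r+1}}I(z_1+\cdots+z_{r+1})\,\pi^{\otimes(r+1)}(dz)\le V(a)^{r+1}I(rc),\\
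E\Big[\frac{(J(c))_r}{J(b)^r};\,Z>x\Big]&=\int_{(c,\infty)^r}I(z_1+\cdots+z_r)\,\pi^{\otimes r}(dz)\ge V(c)^rI(rc).
\end{align*}
The second expectation is at most $P(Z>x)$. Therefore
$$E\Big[\frac{(D)_{r+1}}{(J(b)+r)^r}\ \Big|\ Z>x\Big]\le\frac{V(a)^{r+1}}{V(c)^r},\qquad x\in\R.$$
For $R>r/\epsilon$, the integrand is at least $\inf_{y>R}(\epsilon y-r)^{r+1}(y+r)^{-r}$ on the event in question. This bound tends to infinity with $R$, and Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{bandLem}
Let $0<a_0<a_1<\cdots$ satisfy $V(a_j)>0$ for all $j$, and set
$$\phi_j=\frac{J(a_j)-J(a_{j+1})}{J(a_j)}.$$
Every real sequence $(x_n)$ has a subsequence along which
$$\lim_{j\to\infty}\lim_{n\to\infty}E[\phi_j\mid Z>x_n]=0.$$
\end{lem}
\begin{proof}
The vector $(J(a_0),\phi_0,\phi_1,\ldots)$ takes values in the compact metrizable space $\{0,1,\ldots,\infty\}\times[0,1]^\infty$. Along a subsequence, its conditional law given $Z>x_n$ converges weakly to the law of some $(J^*,\phi_0^*,\phi_1^*,\ldots)$.

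The inequality $\sum_j\phi_j\le J(a_0)$ defines a closed set and hence persists in the limit. Thus $\phi_j^*\to0$ on $\{J^*<\infty\}$. Furthermore, $\phi_j\le(J(a_0)-J(a_{j+1}))/J(a_0)$. Lemma \ref{exchLem} and the portmanteau theorem for open sets show that $P(J^*>R,\ \phi_j^*>\epsilon)\to0$ as $R\to\infty$. Thus every $\phi_j^*$ vanishes a.s.\ on $\{J^*=\infty\}$. Dominated convergence gives $E\phi_j^*\to0$.
\end{proof}

No regularity of $V$ has been used so far. We now introduce the classes that appear in our results.

\begin{defi}
For $\gamma\ge0$, we write $V\in\mathcal S(\gamma)$ if $V$ is positive and $F=F_a$ satisfies
$$\frac{\overline F(x-s)}{\overline F(x)}\to e^{\gamma s}\quad(s\in\R),\qquad\frac{\overline{F^{*2}}(x)}{\overline F(x)}\to2\int e^{\gamma s}\,F(ds)<\infty,\qquad x\to\infty.$$
This does not depend on $a$. Such $V$ are called \emph{convolution equivalent}, and \emph{subexponential} if $\gamma=0$. We write $V\in\mathcal M$ (for many jumps) if $\overline F_a=o\big(\overline{F_a^{*2}}\big)$ for some $a$ with $V(a)>0$.
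\end{defi}

\begin{exa}\label{classExa}
Regularly varying and lognormal tails are subexponential. If $V(x)\sim cx^{-1-\beta}e^{-\gamma x}$ with $\beta,\gamma>0$, then $V\in\mathcal S(\gamma)$, cf.\ \cite{Pak}. By Fatou's lemma, $V\in\mathcal M$ if $\overline F_a(x-s)/\overline F_a(x)\to e^{\gamma s}$ for $s>0$ with some $\gamma\in(0,\infty]$ and $\int e^{\gamma s}F_a(ds)=\infty$. This covers the gamma and variance gamma processes as well as exponential and Gaussian jumps. A nonzero $V$ with bounded support belongs to $\mathcal M$ trivially.
\end{exa}

We shall use the following known result, see Pakes \cite[Theorem 3.1]{Pak} and Watanabe \cite{Wat}:
\begin{equation}\label{pakesEq}
V\in\mathcal S(\gamma)\quad\Longrightarrow\quad Ee^{\gamma Z}<\infty\quad\text{and}\quad P(Z>x)\sim Ee^{\gamma Z}\,V(x).
\end{equation}
Part (ii) of the next lemma is the known converse for $\gamma=0$; its short proof is included.

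\begin{lem}\label{classLem}
\begin{itemize}
\item[(i)] If $V\in\mathcal M$ and $V(b)>0$, then $P(J(b)<r\mid Z>x)\to0$ as $x\to\infty$ for every $r\in\N$.
\item[(ii)] If $V$ is positive and $V(x-1)\sim V(x)\sim P(Z>x)$, then $V$ is subexponential.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $F=F_a$ be as in the definition of $\mathcal M$ and let $\epsilon>0$. For large $K$ we have $\overline F(K\vee y)\le\epsilon\overline{F^{*2}}(y)$ for all $y\in\R$. Distinguishing whether one of $\zeta_1,\ldots,\zeta_i$ exceeds $K$, we get for $i\ge1$
\begin{align*}
T_i(x)&\le P(Y_a>x-iK)+i\,E\overline F\big(K\vee(x-Y_a-\zeta_1-\cdots-\zeta_{i-1})\big)\\
&\le P(Y_a>x-iK)+i\epsilon\,T_{i+1}(x).
\end{align*}
By (\ref{mixEq}), $T_{i+1}(x)/P(Z>x)$ is bounded. Lemma \ref{smallLem} thus gives $T_i(x)=o(P(Z>x))$ for every $i\ge0$. This is the claim for $b\le a$, and Lemma \ref{exchLem} extends it to $b>a$.

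(ii) Let $F=F_1$. We have $T_i(x)\ge P(Y_1>-K)\,P(\zeta_1+\cdots+\zeta_i>x+K)$ and $\overline F(x+K)\sim\overline F(x)$ for every $K$. Bounding the sum from below by the maximum gives $\liminf T_i/\overline F\ge i$. The same inequality gives $\limsup\overline{F^{*2}}/\overline F\le\limsup T_2/\overline F$. By assumption and (\ref{mixEq}),
$$\sum_iP(J(1)=i)\,\frac{T_i(x)}{\overline F(x)}\to V(1)=\sum_iiP(J(1)=i).$$
Fatou's lemma for the terms $i\neq2$ yields $\limsup T_2/\overline F\le2$. Since $\liminf\overline{F^{*2}}/\overline F\ge2$ always holds, the claim follows.
\end{proof}

\section{Tail dependence of low frequency increments}\label{mainSec}

\subsection{The Assumption}
The following is in force for the rest of the paper. Negative jumps are allowed, and $\Sigma$ and $\alpha$ are arbitrary.

\begin{assum}\label{mainAssum}
Each $U_k$ is continuous on $(0,\infty)$ and not identically zero.
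\end{assum}

Fix $0<\delta_0<\min_kU_k(0+)$. Then (\ref{sklar1}) determines $\LC$ on $[0,\delta_0]^d$, with the value zero if an argument vanishes. There $\LC$ is increasing, $\LC(v)\le\min_kv_k$ and $|\LC(v)-\LC(w)|\le|v-w|$.

The function $x\mapsto P(X_{t,k}>x)$ is positive, and it is continuous for large $x$. Indeed, by \cite[Theorem 27.4]{Sat} atoms occur only for a compound Poisson process with drift, and then only on the event that there is no positive jump. Hence (\ref{sklar2}) determines $\SC_t$ near zero, and $\SC_t$ has the same three properties.

Suppose that $\Lambda_0$ exists. By the Lipschitz bound, the convergence is locally uniform. Moreover, $\Lambda_0$ is the distribution function of a measure on $(0,\infty)^d$ which is homogeneous of degree one. Polar coordinates give the usual representation $\Lambda_0(u)=\int\min_k(u_k/s_k)\,H(ds)$, so $\Lambda_0$ is concave.

Finally, passing from $(X_s)$ to $(X_{ts})$ replaces $U_k$ by $tU_k$ and $\LC$ by $t\LC(\cdot/t)$. This affects none of our hypotheses. All proofs in this section are therefore given for $t=1$, and we write $Z=(Z_1,\ldots,Z_d)=X_1$.

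\subsection{Integrating out one large jump}\label{setSub}
Fix $u\in(0,\infty)^d$ and a sequence $p_n\to0$ of small positive numbers. Choose thresholds $x_{k,n}$, which necessarily tend to infinity, such that the events
$$A_k=\{Z_k>x_{k,n}\},\qquad A=A_1\cap\cdots\cap A_d$$
satisfy $P(A_k)=p_nu_k$. Then $P(A)=\SC_1(p_nu)$.

For $j\ge0$, set $\delta_j=2^{-j}\delta_0$, choose $\ell_{k,j}>0$ with $U_k(\ell_{k,j})=\delta_j$, and put
$$L_k=\{z\in\R^d:z_k>\ell_{k,j}\},\qquad L=L_1\cup\cdots\cup L_d,\qquad m=\nu(L)\le d\delta_j.$$
Let $\xi_1,\xi_2,\ldots$ be the successive jumps of $X$ in $L$, and let $N$ be their number up to time one. Then
$$Z=Y+\xi_1+\cdots+\xi_N,$$
where $Y,N,\xi_1,\xi_2,\ldots$ are independent, $N$ is Poisson with mean $m$, and $\xi_i$ has the law $m^{-1}\nu|_L$. As $j\to\infty$, the events $\{N=0\}$ increase to an event of probability one. We further set
$$\mathcal G_i=\sigma(Y,N,\xi_{i+1},\xi_{i+2},\ldots),\qquad A_k^r=A_k\cap\{N\ge r\}\cap\{\xi_1,\ldots,\xi_r\in L_k\},$$
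and we write $J_k(a)$ for the number of jumps of the $k$-th coordinate larger than $a$ up to time one.

The indices $j$ and $n$ are mostly suppressed. For two quantities depending on them, we write
$$b\approx b'\quad:\iff\quad\lim_{j\to\infty}\limsup_{n\to\infty}\frac{|b-b'|}{p_n}=0.$$

A jump in $L$ is large in some coordinate. The next lemma shows that, given $A_k$, a typical one is large in the $k$-th coordinate.

\begin{lem}\label{markLem}
After passing to a subsequence of $(p_n)$, we have for all $k$ and all $r\in\N$
$$P(A_k,\ N=0)\approx0,\qquad P\big((A_k\cap\{N\ge r\})\setminus A_k^r\big)\approx0.$$
\end{lem}
\begin{proof}
Since $N\ge J_k(\ell_{k,j})$, the first relation follows from Lemma \ref{smallLem}. By exchangeability, the second probability is at most $rP(A_k,\,N\ge1,\,\xi_1\notin L_k)$.

Consider the band $B=\{z:\ell_{k,j}<z_k\le\ell_{k,j+1}\}\subset L$. We have $\nu(B)=\delta_j/2$ and $\nu(L\setminus L_k)\le(d-1)\delta_j$. The conditional probability of $A_k\cap\{N\ge1\}$ given $\xi_1=z$ is an increasing function of $z_k$, and $z_k$ is larger on $B$ than on $L\setminus L_k$. Using exchangeability again, we obtain
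\begin{align*}
P(A_k,\ N\ge1,\ \xi_1\notin L_k)&\le2(d-1)\,P(A_k,\ N\ge1,\ \xi_1\in B)\\
&=2(d-1)\,E\Big[\frac{J_k(\ell_{k,j})-J_k(\ell_{k,j+1})}{N};\,A_k\Big]\le2(d-1)\,E[\phi_j;A_k].
\end{align*}
Here $\phi_j$ is the variable of Lemma \ref{bandLem} for $Z_k$ and $a_j=\ell_{k,j}$. Apply that lemma for $k=1,\ldots,d$ in turn.
\end{proof}

From now on we work along such a subsequence. Put $Z'=Y+\xi_2+\cdots+\xi_N$ and define $W=(W_1,\ldots,W_d)$ by
\begin{equation}\label{WEq}
W_k=P(A_k^1\mid\mathcal G_1)=m^{-1}\ind_{\{N\ge1\}}\,\psi_k(Z_k'),\qquad\psi_k(s)=U_k\big(\ell_{k,j}\vee(x_{k,n}-s)\big).
\end{equation}
The function $\psi_k$ is continuous, increasing and bounded by $\delta_j$.

\begin{prop}\label{repProp}
We have $EW_k\le p_nu_k$, $EW_k\approx p_nu_k$ and
$$\SC_1(p_nu)\approx m^{-1}E\,\LC(mW).$$
\end{prop}
\begin{proof}
Given $\mathcal G_1$ and $N\ge1$, the event $\bigcap_kA_k^1$ says that $\xi_{1,k}>\ell_{k,j}\vee(x_{k,n}-Z'_k)$ for all $k$. Hence (\ref{sklar1}) gives
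\begin{equation}\label{condEq}
P\Big(\bigcap_kA_k^1\ \Big|\ \mathcal G_1\Big)=m^{-1}\LC(mW).
\end{equation}
Furthermore, $A_k^1\subset A_k$, and $P(A_k\setminus A_k^1)\approx0$ by Lemma \ref{markLem}. All three claims follow.
\end{proof}

Our first main result is stated so that no limit needs to exist.

\begin{theorem}\label{ineqTh}
Let $\Gamma:[0,\infty)^d\to[0,\infty)$ be continuous, concave and homogeneous of degree one, and suppose that $\limsup_{p\downarrow0}\LC(pu)/p\le\Gamma(u)$ for all $u$. Then
$$\limsup_{p\downarrow0}\frac{\SC_t(pu)}{p}\le\Gamma(u),\qquad u\in[0,\infty)^d,\quad t>0.$$
If $\Lambda_0$ exists, this holds with $\Gamma=\Lambda_0$. In particular, $\lambda_0=0$ implies $\lambda_t=0$.
\end{theorem}
\begin{proof}
We may assume $u\in(0,\infty)^d$ and choose $(p_n)$ along which the upper limit is attained. The functions $\LC(p\,\cdot)/p$ are uniformly Lipschitz, so the hypothesis holds uniformly on $\{v\ge0:|v|=1\}$. Hence there are $\eta_j\to0$ with
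$$\LC(v)\le\Gamma(v)+\eta_j|v|,\qquad v\in[0,\delta_j]^d.$$
Being superadditive and nonnegative, $\Gamma$ is increasing. Since $mW\in[0,\delta_j]^d$, Jensen's inequality gives
$$m^{-1}E\,\LC(mW)\le\Gamma(EW)+\eta_jE|W|\le p_n\big(\Gamma(u)+\eta_j|u|\big).$$
Now apply Proposition \ref{repProp}. For the last claim, note that $\lambda_0=0$ implies $\Lambda_0=0$ by monotonicity.
\end{proof}

\begin{rem}
The theorem includes a perfectly correlated Brownian part. It also includes compound Poisson processes with bounded jumps, where a large value requires a large number of jumps and this number is common to all coordinates. Neither of these common factors can create tail dependence.
\end{rem}

\subsection{The loss of tail dependence}
We first treat margins for which one jump is decisive, but the rest of the process still contributes. The notation of Subsection \ref{setSub} is kept. Since $P(N=1)=mP(N=0)$, (\ref{WEq}) yields
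\begin{equation}\label{oneEq}
m^{-1}E\big[h(mW);\,N=1,\ Y\in D\big]=E\big[h\big(\psi_1(Z_1),\ldots,\psi_d(Z_d)\big);\,N=0,\ Z\in D\big]
\end{equation}
for all measurable $h\ge0$ and all Borel sets $D$.

\begin{prop}\label{convProp}
Suppose that $\Lambda_0$ exists and that $U_k\in\mathcal S(\gamma_k)$ with $\gamma_k\ge0$ for all $k$. Then $\Lambda_t$ exists and
$$\Lambda_t(u)=E\,\Lambda_0(u_1M_{t,1},\ldots,u_dM_{t,d}),\qquad M_{t,k}=\frac{e^{\gamma_kX_{t,k}}}{Ee^{\gamma_kX_{t,k}}}.$$
\end{prop}
\begin{proof}
Fix $j$ and $K$, and set $G=\{N=1,\,|Y|\le K\}$ and $G'=\{N=0,\,|Z|\le K\}$. For large $n$ we have $A_k\cap G=A_k^1\cap G$. By (\ref{pakesEq}), $\psi_k(Z_k)/p_n\to u_kM_{1,k}$ boundedly on $G'$. Hence (\ref{WEq}), (\ref{condEq}) and (\ref{oneEq}) give
$$\frac{P(A\cap G)}{p_n}\to E\big[\Lambda_0(u_1M_{1,1},\ldots,u_dM_{1,d});G'\big],\qquad\frac{P(A_1\setminus G)}{p_n}\to u_1-u_1E[M_{1,1};G'].$$
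Use $0\le P(A)-P(A\cap G)\le P(A_1\setminus G)$ and let $j,K\to\infty$.
\end{proof}

If several large jumps are needed, each of them costs a fixed share of the dependence. To prove this, suppose that $\limsup_{p\downarrow0}\LC(p\one)/p<1$. After decreasing $\delta_0$, there is then a $\kappa\in(0,1)$ with
\begin{equation}\label{kappaEq}
\LC(v)\le\kappa\max_kv_k,\qquad v\in[0,\delta_0]^d.
\end{equation}
Call $f_1,\ldots,f_d:\R^d\to[0,\infty)$ \emph{admissible} if each $f_k$ is a bounded increasing function of $z_k$ alone and vanishes outside $L_k$. The passage from (\ref{minmaxEq}) to (\ref{holderEq}) below uses the Cauchy--Schwarz step known from Cheeger's inequality.

\begin{lem}\label{contrLem}
Assume (\ref{kappaEq}) and set $\rho=1-(1-\kappa)^2/(4d)$. Admissible functions satisfy
\begin{align}
\int\min_kf_k\,d\nu&\le\kappa\int\max_kf_k\,d\nu,\label{minmaxEq}\\
\int\prod_kf_k^{1/d}\,d\nu&\le\rho\prod_k\Big(\int f_k\,d\nu\Big)^{1/d}.\label{holderEq}
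\end{align}
\end{lem}
\begin{proof}
Write $g=\max_kf_k$ and $h=\min_kf_k$. For $s>0$, the set $\{f_k>s\}$ is empty or, up to a $\nu$-null set, of the form $\{z_k>y\}$ with $y\ge\ell_{k,j}$. Let $v_k(s)\le\delta_j$ be its measure. Then
$$\nu(h>s)=\LC(v(s))\le\kappa\max_kv_k(s)\le\kappa\,\nu(g>s),$$
and integration over $s$ gives (\ref{minmaxEq}).

For (\ref{holderEq}), we may normalize $\int f_k\,d\nu=1$ for all $k$, so that $I=\int g\,d\nu\ge1$. By (\ref{minmaxEq}) and the Cauchy--Schwarz inequality,
$$(1-\kappa)^2I^2\le\Big(\int(g-h)\,d\nu\Big)^2\le4I\int(\sqrt g-\sqrt h)^2\,d\nu.$$
Thus the last integral is at least $(1-\kappa)^2/4$. Replacing both the largest and the smallest of the numbers $f_k$ by $\sqrt{gh}$ leaves their product unchanged. The inequality of the means therefore gives
$$\prod_kf_k^{1/d}\le\frac1d\Big(\sum_kf_k-(\sqrt g-\sqrt h)^2\Big),$$
and it remains to integrate.
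\end{proof}

\begin{theorem}\label{zeroTh}
Suppose that $\limsup_{p\downarrow0}\LC(p\one)/p<1$ and that $U_k\in\mathcal M$ for at least one $k$. Then $\Lambda_t=0$ for every $t>0$.
\end{theorem}
\begin{proof}
Let $U_1\in\mathcal M$. It suffices to take $u=\one$ and a sequence $(p_n)$ along which $\limsup\SC_1(p\one)/p$ is attained. Fix $r\in\N$. For $0\le i\le r$, let $H_{k,i}=P(A_k^r\mid\mathcal G_i)$ be obtained by integrating out $\xi_1,\ldots,\xi_i$.

If $1\le i\le r$ and the variables generating $\mathcal G_i$ are held fixed, then $H_{1,i-1},\ldots,H_{d,i-1}$ are admissible functions of $\xi_i$. Dividing (\ref{holderEq}) by $m$, we get
$$E\Big[\prod_kH_{k,i-1}^{1/d}\ \Big|\ \mathcal G_i\Big]\le\rho\prod_kH_{k,i}^{1/d}.$$
Iteration and H\"older's inequality yield
$$P\Big(\bigcap_kA_k^r\Big)=E\prod_kH_{k,0}^{1/d}\le\rho^r\prod_kP(A_k^r)^{1/d}\le\rho^rp_n.$$
Consequently,
$$P(A)\le\rho^rp_n+P(A_1,\ N<r)+\sum_kP\big((A_k\cap\{N\ge r\})\setminus A_k^r\big).$$
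The second term is $\approx0$ by Lemma \ref{classLem}(i), because $N\ge J_1(\ell_{1,j})$. The third is $\approx0$ by Lemma \ref{markLem}. Hence $\lim_nP(A)/p_n\le\rho^r$ for every $r$.
\end{proof}

\begin{exa}
Take the Clayton L\'evy copula $\LC(u)=(\sum_ku_k^{-\theta})^{-1/\theta}$ with $\theta>0$. Here $\Lambda_0=\LC$ and $\lambda_0=d^{-1/\theta}$. Let every margin have the L\'evy density $x^{-1-\beta}e^{-\gamma x}$ on $(0,\infty)$.
\begin{itemize}
\item[(i)] For stable margins ($\gamma=0$, $0<\beta<2$), we have $\lambda_t=\lambda_0$.
\item[(ii)] For tempered stable margins ($\gamma>0$, $0<\beta<2$), we have $\lambda_t=E(\sum_kM_{t,k}^{-\theta})^{-1/\theta}$. This is the mean of a concave function of a martingale, so it decreases in $t$. Moreover, $0<\lambda_t\le E\prod_kM_{t,k}^{1/d}=e^{-ct}$ with some $c>0$.
\item[(iii)] For gamma margins ($\gamma>0$, $\beta=0$), we have $\lambda_t=0$ for every $t>0$, however large $\theta$ is.
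\end{itemize}
Kallsen and Tankov \cite{KalTan} recover $\LC(v)$ as the limit of $\SC_t(tv)/t$ for $t\downarrow0$. Case (iii) shows that this limit does not commute with the passage to the tail.
\end{exa}

\subsection{The case of equality}
Call $u\in(0,\infty)^d$ \emph{exposed} if there is a $c\in\R^d$ such that $\Lambda_0(w)\le\langle c,w\rangle$ on $[0,\infty)^d$, with equality exactly for the multiples of $u$. In the Clayton case, every $u$ is exposed.

An exposed point exists whenever $\lambda_0>0$. To see this, let $0<\epsilon<\lambda_0/d$ and maximize $\Lambda_0(w)+\epsilon\langle w,w\rangle$ over the simplex $\{w\ge0:|w|=1\}$. Since $\Lambda_0$ vanishes on the boundary, a maximizer $u$ is interior. On the simplex we then have
$$\Lambda_0(w)\le\Lambda_0(u)-2\epsilon\langle u,w-u\rangle-\epsilon\langle w-u,w-u\rangle,$$
and the first two terms on the right are the restriction of a linear form.

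We can now state the second main result.

\begin{theorem}\label{eqTh}
Suppose that $\Lambda_0$ exists and $0<\lambda_0<1$. The following are equivalent:
\begin{itemize}
\item[(i)] $U_1,\ldots,U_d$ are subexponential.
\item[(ii)] $\Lambda_t$ exists and equals $\Lambda_0$ for every $t>0$.
\item[(iii)] $\SC_t(pu)/p\to\Lambda_0(u)$ as $p\downarrow0$ for one $t>0$ and one exposed point $u$.
\end{itemize}
\end{theorem}

\begin{rem}
Both excluded values of $\lambda_0$ are true exceptions. If $\lambda_0=0$, then (ii) holds for all margins by Theorem \ref{ineqTh}. If all coordinates of $X$ are equal, then $\lambda_0=1$ and (ii) holds for every common margin.
\end{rem}

\begin{proof}[Proof of Theorem \ref{eqTh}]
Proposition \ref{convProp} with $\gamma_k=0$ shows that (i) implies (ii), and (ii) implies (iii) because exposed points exist.

Assume (iii) with $t=1$. We use Subsection \ref{setSub} with this $u$ and an arbitrary sequence $(p_n)$. Since $\lambda_0<1$, we may assume (\ref{kappaEq}). The proof of (i) takes four steps. The first shows that $W$ is nearly proportional to $u$, and the second deduces that only one large jump occurs. The third describes the influence of the rest of the process by limit functions, and the fourth shows that these are constant.

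\step{1} Set $\osc(w)=\max_kw_k/u_k-\min_kw_k/u_k$. As in the proof of Theorem \ref{ineqTh}, we have $|\LC(v)-\Lambda_0(v)|\le\eta_j|v|$ on $[0,\delta_j]^d$ with $\eta_j\to0$. Proposition \ref{repProp} and (iii) therefore give
$$E\Lambda_0(W)\approx\SC_1(p_nu)\approx p_n\Lambda_0(u)=p_n\langle c,u\rangle\approx E\langle c,W\rangle.$$
The function $\langle c,w\rangle-\Lambda_0(w)$ is nonnegative and vanishes only where $\osc$ does. By compactness and homogeneity, for every $\epsilon>0$ there is a $C_\epsilon$ with
$$\osc(w)\le\epsilon|w|+C_\epsilon\big(\langle c,w\rangle-\Lambda_0(w)\big),\qquad w\in[0,\infty)^d.$$
Since $E|W|\le p_n|u|$, it follows that
\begin{equation}\label{oscEq}
E\osc(W)\approx0.
\end{equation}

\step{2} Let $W_k'=P(A_k^2\mid\mathcal G_1)=W_k\ind_{\{N\ge2,\ \xi_2\in L_k\}}$. Lemma \ref{markLem} gives $E|W_k\ind_{\{N\ge2\}}-W_k'|\approx0$. As $\osc$ is Lipschitz, (\ref{oscEq}) implies $E\osc(W')\approx0$. Given $\mathcal G_2$, the variables $W_k'/u_k$ are admissible functions of $\xi_2$. Hence (\ref{minmaxEq}) yields
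$$E\osc(W')\ge(1-\kappa)\,E\max_k\frac{W_k'}{u_k}\ge(1-\kappa)\max_k\frac{P(A_k^2)}{u_k}.$$
Thus $P(A_k^2)\approx0$, and Lemma \ref{markLem} gives $P(A_k,\,N\ge2)\approx0$. Together with (\ref{oneEq}), we obtain
\begin{equation}\label{massEq}
p_nu_k\approx P(A_k^1,\ N=1)=E[\psi_k(Z_k);\,N=0].
\end{equation}

\step{3} Fix $s\in\R$. For large $j$ we have $P(Z_k>s,\,N=0)>0$, and for large $n$
$$p_nu_k\ge E[\psi_k(Z_k);\,N=0]\ge U_k(x_{k,n}-s)\,P(Z_k>s,\ N=0).$$
By Helly's selection theorem, we can therefore pass to a further subsequence along which
\begin{equation}\label{hellyEq}
\frac{U_k(x_{k,n}-s)}{p_nu_k}\to g_k(s),\qquad s\in\R,\quad k=1,\ldots,d,
\end{equation}
with finite increasing functions $g_k$. For each $j$, also $\psi_k(s)/(p_nu_k)\to g_k(s)$. Equation (\ref{oneEq}) with $h=\osc$ and Fatou's lemma give
$$E\Big[\max_kg_k(Z_k)-\min_kg_k(Z_k);\,N=0\Big]\le\limsup_{n\to\infty}\frac{E\osc(W)}{p_n}.$$
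Letting $j\to\infty$ and using (\ref{oscEq}), we find
\begin{equation}\label{sameEq}
g_1(Z_1)=\cdots=g_d(Z_d)\quad\text{a.s.}
\end{equation}

Next we show that no mass is lost in the limit, that is,
\begin{equation}\label{meanEq}
Eg_k(Z_k)=1.
\end{equation}
Fix $j$ and abbreviate $a=\ell_{k,j}$, $b=\ell_{k,j+1}$. Apply Lemma \ref{smallLem} to the $k$-th coordinate with its jumps larger than $b$ removed. This process still has the L\'evy mass $\delta_j/2$ above $a$. We obtain numbers $\epsilon_K\to0$, $K\to\infty$, such that
$$P(Z_k>s,\ J_k(a)=0)\le\epsilon_K\,P(Z_k>s,\ J_k(b)=0),\qquad s\ge K.$$
Integrate this over the level sets of the increasing function $\psi_k\ind_{(K,\infty)}$. Since $U_k(a)=2U_k(b)$, we have $\psi_k(s)\le2U_k(b\vee(x_{k,n}-s))$, and so
\begin{align*}
E[\psi_k(Z_k);\,Z_k>K,\ N=0]&\le2\epsilon_K\,E\big[U_k\big(b\vee(x_{k,n}-Z_k)\big);\,J_k(b)=0\big]\\
&=2\epsilon_K\,P(A_k,\ J_k(b)=1)\le2\epsilon_K\,p_nu_k.
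\end{align*}
On $\{Z_k\le K\}$, the convergence $\psi_k(Z_k)/(p_nu_k)\to g_k(Z_k)$ is bounded. Hence
$$\frac{E[\psi_k(Z_k);\,N=0]}{p_nu_k}\to E[g_k(Z_k);\,N=0],\qquad n\to\infty.$$
Now (\ref{meanEq}) follows from (\ref{massEq}) as $j\to\infty$.

\step{4} By Theorem \ref{ineqTh} and $\lambda_0<1$, there is a $p^*\in(0,1)$ with $\SC_1(p\one)<p$ for all $0<p\le p^*$. Take $p^*$ so small that $P(Z_k>y)>p^*$ for every atom $y$ of every $Z_k$. Choose $s_0$ with $P(Z_k>s_0)\le p^*$ for all $k$. Note that $s_0$ does not depend on the sequence $(p_n)$.

By (\ref{sameEq}), for each $v$ the $d$ events $\{g_k(Z_k)>v\}$ agree a.s. Let $q(v)$ be their probability. If $0<q(v)\le p^*$, they are a.s.\ of the form $\{Z_k>y_k\}$, which gives $\SC_1(q(v)\one)=q(v)$, a contradiction.

Now fix $k$ and take $v=g_k(s_0)$. Then $q(v)\le P(Z_k>s_0)\le p^*$, so $q(v)=0$. As $Z_k$ is unbounded from above, $g_k$ is constant on $[s_0,\infty)$. By (\ref{meanEq}), the constant is at least one. Hence $U_k$ is positive, and (\ref{hellyEq}) gives
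$$\frac{U_k(x_{k,n}-s_0-1)}{U_k(x_{k,n}-s_0)}\to1$$
along our subsequence. For this $k$, any sequence tending to infinity can serve as $(x_{k,n})$, by setting $p_n=P(Z_k>x_{k,n})/u_k$. We conclude that $U_k(x-1)\sim U_k(x)$ as $x\to\infty$.

It follows that every limit $g_k$ in (\ref{hellyEq}) is constant on $\R$, and (\ref{meanEq}) gives $g_k=1$. At $s=0$, the same subsequence argument yields $U_k(x)\sim P(Z_k>x)$. By Lemma \ref{classLem}(ii), $U_k$ is subexponential.
\end{proof}

\subsection{Estimating the tail copula of the jumps}
Let $(q_n)$ be an increasing sequence with $q_n\to\infty$ and $q_n/n\to0$. Let $\widehat S_k\subset\{1,\ldots,n\}$ consist of the $\lfloor q_nu_k\rfloor$ times $t$ with the largest increments $X_{t,k}-X_{t-1,k}$, ties being broken in any way. The empirical tail copula, cf.\ Schmidt and Stadtm\"uller \cite{SchSta}, is
$$\widehat\Lambda_n(u)=q_n^{-1}\,\#\big(\widehat S_1\cap\cdots\cap\widehat S_d\big).$$
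The following corollary answers the question of the introduction.

\begin{cor}
Suppose that $\Lambda_0$ exists.
\begin{itemize}
\item[(i)] For all $u$ and $\epsilon>0$, we have $P\big(\widehat\Lambda_n(u)>\Lambda_0(u)+\epsilon\big)\to0$.
\item[(ii)] Let $0<\lambda_0<1$. Then $\widehat\Lambda_n(u)\to\Lambda_0(u)$ in probability for all $u$ if and only if all $U_k$ are subexponential. If some $U_k\in\mathcal M$, then $\widehat\Lambda_n(u)\to0$ in probability.
\end{itemize}
\end{cor}
\begin{proof}
Let $u\in(0,\infty)^d$ and $p_n=q_n/n$, and let $S_k$ be the set of times at which the $k$-th increment exceeds $x_{k,n}$. One of $S_k$ and $\widehat S_k$ contains the other, so they differ in $|\#S_k-\lfloor q_nu_k\rfloor|$ elements. The numbers $\#S_k$ and $\#\bigcap_kS_k$ are binomial with means $q_nu_k$ and $n\SC_1(p_nu)$, and their variances are $O(q_n)$. Hence
$$\widehat\Lambda_n(u)=\frac{\SC_1(p_nu)}{p_n}+O_P\big(q_n^{-1/2}\big).$$
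For small $p$, let $n$ be the last index with $p_n>p$. Then $p_n>p\ge p_{n+1}\ge np_n/(n+1)$. Thus convergence of $\SC_1(pu)/p$ along $(p_n)$ is the same as convergence for $p\downarrow0$. The claims now follow from Theorems \ref{ineqTh}, \ref{eqTh} and \ref{zeroTh}.
\end{proof}

The inconsistency lies in the shortcut and not in the data, as the following existence statement shows. It gives no rate and is not meant as a practical method.

\begin{prop}
There is an estimator based on $X_1,\ldots,X_n$ which converges a.s.\ to $\Lambda_0$, uniformly on $[0,1]^d$, whenever Assumption \ref{mainAssum} holds and $\Lambda_0$ exists.
\end{prop}
\begin{proof}
Equip the set of laws of $X_1$ allowed by Assumption \ref{mainAssum} with the L\'evy metric $d_L$, and choose a dense sequence $(Q_i)$. Let $\LC_i$ be the L\'evy copula of $Q_i$, set to zero where (\ref{sklar1}) does not determine it. With the empirical law $P_n$ of the increments, define
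$$I_n=\{i:d_L(Q_i,P_n)<n^{-1/4}\},\qquad D_n(p)=\sup_{i,i'\in I_n}\ \sup_{[0,p]^d}|\LC_i-\LC_{i'}|.$$
Let $\widehat p_n$ be the smallest $p\in\{1,\frac12,\ldots,\frac1n\}$ with $D_n(p)\le p^2$. The estimator is $\LC_{\min I_n}(\widehat p_nu)/\widehat p_n$, or zero if this is undefined.

Let $Q$ be the true law. If a sequence of our laws tends to $Q$, then the tail integrals converge by \cite[Theorem 8.7]{Sat}. By the Lipschitz bound, the L\'evy copulas then converge to $\LC$ uniformly on $[0,\delta_0]^d$. The multivariate Dvoretzky--Kiefer--Wolfowitz inequality \cite{Kie} gives $d_L(P_n,Q)=o(n^{-1/4})$ a.s. Hence the sets $\{Q_i:i\in I_n\}$ shrink to $Q$ and eventually have $Q$ in their closure. The first fact gives $D_n(p)\to0$ for $p\le\delta_0$, so that $\widehat p_n\to0$. The second shows that the estimator eventually differs from $\LC(\widehat p_nu)/\widehat p_n$ by at most $\widehat p_n$.
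\end{proof}

\section{The Compound Poisson Case}\label{cppSec}
Let $X$ be a compound Poisson process with intensity $\mu$, whose jump distribution on $(0,\infty)^d$ has continuous margins $G_1,\ldots,G_d$ and the copula $C$. If $\SC$ denotes the corresponding survival copula, then
$$U_k=\mu\overline G_k,\qquad\LC(v)=\mu\SC(v/\mu).$$
Thus $\Lambda_0$ is the ordinary upper tail copula of $C$. We assume in this section that it exists and that $0<\lambda_0<1$. Recall from \cite{Pal2} that $C$ and $\mu$ do not determine the copula of $X_t$. The next theorem states exactly what they determine about its tail dependence coefficient.

\begin{theorem}
Fix $C$, $\mu$ and $t>0$. As $G_1,\ldots,G_d$ vary over the continuous distributions on $(0,\infty)$ for which $\lambda_t$ exists, the set of values of $\lambda_t$ is $[0,\lambda_0]$.
\end{theorem}
\begin{proof}
By Theorem \ref{ineqTh}, no other value occurs. Let $G_2,\ldots,G_d$ be Pareto distributions. A Pareto distribution $G_1$ gives $\lambda_t=\lambda_0$, and an exponential one gives $\lambda_t=0$ by Theorem \ref{zeroTh}.

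For $\beta>0$, let $G_1$ have the density $c_\beta(1+x)^{-1-\beta}e^{-x}$. Then $U_1\in\mathcal S(1)$ by Example \ref{classExa}, and $\int e^x\,G_1(dx)=c_\beta/\beta$. Proposition \ref{convProp} gives
$$\lambda_t=Eh(M),\qquad h(y)=\Lambda_0(y,1,\ldots,1),\qquad M=\exp\big(X_{t,1}-\mu t(c_\beta/\beta-1)\big).$$
The function $h$ is bounded and continuous with $h(0)=0$ and $h(1)=\lambda_0$, and the law of $M$ is weakly continuous in $\beta$. As $\beta\to\infty$, $G_1$ concentrates at zero and $c_\beta/\beta\to1$, so $M\to1$ in probability. As $\beta\to0$, the laws of $X_{t,1}$ are tight and $c_\beta/\beta\to\infty$, so $M\to0$ in probability. The intermediate value theorem completes the proof.
\end{proof}

Finally, for equal heavy-tailed margins the mere existence of $\lambda_t$ characterizes subexponentiality. A distribution $G$ is heavy-tailed if $\int e^{\epsilon x}\,G(dx)=\infty$ for all $\epsilon>0$.

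\begin{cor}
Let $G_1=\cdots=G_d=G$ be heavy-tailed and $t>0$. Then
$$\limsup_{p\downarrow0}\frac{\SC_t(p\one)}{p}=\lambda_0.$$
If $\one$ is exposed, then $\lambda_t$ exists if and only if $G$ is subexponential.
\end{cor}
\begin{proof}
Denisov, Foss and Korshunov \cite{DFK} prove the following: a sum $S$ of i.i.d.\ nonnegative variables with a heavy-tailed law $G$, whose number $\tau$ is independent of them and has an exponential moment, satisfies $\liminf_{x\to\infty}P(S>x)/\overline G(x)=E\tau$. Hence there are $x_n\to\infty$ with $p_n=P(X_{t,1}>x_n)\sim tU_1(x_n)$. As the jumps are positive, one jump above $x_n$ in all coordinates suffices for a joint exceedance. Thus
$$\SC_t(p_n\one)\ge1-e^{-tU(x_n\one)}\sim\lambda_0p_n.$$
Theorem \ref{ineqTh} gives the reverse bound. So $\lambda_t$ equals $\lambda_0$ if it exists, and Theorem \ref{eqTh} applies.
\end{proof}

For example, let $C$ be a bivariate Gumbel copula with parameter $\theta\in(1,\infty)$. Then $\Lambda_0(u)=u_1+u_2-(u_1^\theta+u_2^\theta)^{1/\theta}$, and $\one$ is exposed. If $G$ is heavy-tailed but not subexponential, the jumps have a tail copula, while no $X_t$ has a tail dependence coefficient. The upper limit in the conclusion of Theorem \ref{ineqTh} therefore cannot be replaced by a limit.

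\end{document}
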